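\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\\[2mm]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\hT}{\widehat{T}}

\title{Sharp analysis of error growth for streaming \\ tensor-train approximation with random projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The streaming tensor-train approximation rebuilds a tensor of order $d$ from two-sided random sketches of sizes $n$ and $m$. Its known error bound is exponential in $d$, and we determine when this growth is real by viewing the method as a chain of least-squares fits with random projections. For independent Gaussian sketches, the double descent peak at $m=n$ widens into the band $n/2\leqslant m\leqslant 2n$. Inside the band, the worst-case mean squared error is infinite or exponential in $d$, with an explicit base. Outside, once $\min\{m,n\}\geqslant 2k+2$, it equals the best squared error at rank $k$ times $1+dk/\min\{m,n\}$, up to universal constants. For Gaussian sketches that are themselves tensor trains, the growth is at least exponential for all fixed sketch sizes.
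\end{abstract}

\section{Introduction}

Tensors of high order are commonly stored in the tensor-train format, whose size is linear in the order $d$~\cite{oseledets}. A tensor that is seen only once, for instance as a sum of updates, can be compressed by the streaming tensor-train approximation of Kressner, Vandereycken and Voorhaar~\cite{kvv} (see also~\cite{aldaas,bgp}). Each of the $d-1$ unfoldings is multiplied by a random matrix with $n$ rows on the left and by one with $m$ columns on the right, and a train is assembled from these sketches with $d-1$ pseudo-inverses. For $d=2$, this is the generalized Nystr\"om method~\cite{cw,tyuc,nakatsukasa}; see~\cite{ew} for sharp bounds on matrix sketching.

Much less is known for large $d$. For independent Gaussian sketches, the bound of~\cite{kvv} multiplies one constant per mode. These constants exceed one, so the bound is exponential in $d$ for any fixed ratio $n/m$, and so is its extension to trees~\cite{bv}. The experiments of~\cite{kvv} do not show this growth, which leaves open whether it comes from the method or from the proof. Their theory also does not cover the train-structured sketches used in practice. Polynomial bounds exist for other procedures: one-sided algorithms based on orthogonal projections~\cite{cazeaux}, an algorithm with output ranks of order at least $dk$~\cite{mwz}, and the one-pass Tucker approximation of~\cite{sun}. The last of these is the closest to our upper bound. It already assumes $n>2m$, but its projections act on separate modes and commute, which is not true for trains.

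We answer the question with the approach that Bach~\cite{bach} developed for double descent. He considers least squares with $n$ observations and $m<n$ random projections, and averages first over the observations and then over the projections. For a covariance matrix $\Sigma$ and a target $\theta$, the squared bias is asymptotically
\begin{equation}
\label{eq:bach}
\frac{1}{1-m/n}\cdot\kappa\,\theta^\top\Sigma(\Sigma+\kappa I)^{-1}\theta,
\qquad\mbox{where }\ \tr\big[\Sigma(\Sigma+\kappa I)^{-1}\big]=m .
\end{equation}
The first factor arises because the observations turn the unexplained part of the target into noise. The second arises because the projections act as a ridge penalty $\kappa$, called self-induced regularization. The streaming approximation composes $d-1$ such fits. We show that the first effect decides whether the error is exponential, and that the second fixes its order when it is not.

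We proceed as follows.
\begin{itemize}
\item Section~\ref{sec:setup} writes the method as a chain of fits, and Section~\ref{sec:tools} gives finite-size versions of the two effects, together with an inequality for chains.
\item Section~\ref{sec:upper} bounds the error for all tensors. In particular, sketch sizes proportional to $k$ give a mean squared error within a factor $8d$ of the best one at rank $k$.
\item Section~\ref{sec:lower} computes the error exactly for diagonal tensors. This yields our main result, Prop.~\ref{prop:main}, which gives the threshold, the base of the exponential on one side, and the order of the error on the other.
\item Section~\ref{sec:nested} shows that no fixed oversampling prevents exponential growth for train-structured sketches, whereas oversampling polynomially in $d$ does.
\end{itemize}

\section{Streaming approximation as a chain of least-squares fits}
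\label{sec:setup}

Let $T\in\R^{p_1\times\cdots\times p_d}$, with $d\geqslant2$. Its unfolding $T_j$ is the matrix with rows indexed by $(i_1,\dots,i_j)$ and columns indexed by $(i_{j+1},\dots,i_d)$. We write $\|\cdot\|$ for the Frobenius norm. We denote by $\varepsilon_k(T)$ the distance from $T$ to the closed set of tensors whose unfoldings all have rank at most $k$, that is, to the trains of rank at most $k$. A matrix acting on some of the modes is identified with its Kronecker product with the identity on the others.

Given $Z_j\in\R^{n\times(p_1\cdots p_j)}$ and $S_j\in\R^{(p_{j+1}\cdots p_d)\times m}$ for $1\leqslant j\leqslant d-1$, and with $Z_0=S_d=1$, the method of~\cite{kvv} stores the linear sketches
$$
\Omega_j=Z_jT_jS_j\quad(j\leqslant d-1),\qquad \Psi_j=(Z_{j-1}\otimes I_{p_j})T_jS_j\quad(j\leqslant d).
$$
With $\Psi_j[i]$ the block of rows of $\Psi_j$ for which $i_j=i$, it returns
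\begin{equation}
\label{eq:stta}
\hT(i_1,\dots,i_d)=\Psi_1[i_1]\,\Omega_1^\dagger\,\Psi_2[i_2]\cdots\Omega_{d-1}^\dagger\,\Psi_d[i_d].
\end{equation}
We study the worst-case ratio
$$
C_d=\sup_T\ \frac{\E\|T-\hT\|^2}{\varepsilon_k(T)^2},
$$
over all mode sizes and all tensors of order $d$ with $\varepsilon_k(T)>0$. Until Section~\ref{sec:nested}, we assume:
\begin{itemize}
\item[\textbf{(A1)}] $k\geqslant1$, $m\geqslant k+2$, and $n\geqslant m+2$.
\item[\textbf{(A2)}] All entries of $Z_1,\dots,Z_{d-1},S_1,\dots,S_{d-1}$ are independent standard Gaussian variables.
\end{itemize}
Assumption \textbf{(A2)} is the model analyzed in~\cite{kvv}. Under it, reversing the order of the modes exchanges $n$ and $m$, so the case $m\geqslant n+2$ follows by symmetry. The case $|n-m|\leqslant1$ is treated at the end of Section~\ref{sec:lower}. We use throughout
$$
\rho=\frac{m}{n-m-1},\qquad \gamma=\max\{1,\rho\},\qquad b=\frac{k}{m-k-1}.
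$$

\paragraph{Product form}
Let $V_j$ be the range of $T_jS_j$, let $Q_j$ be an orthonormal basis of $V_j$, and set
$$
\Pi_j=Q_jQ_j^\top,\qquad P_j=T_jS_j\Omega_j^\dagger Z_j,\qquad A_j=P_1\cdots P_j,\qquad A_0=I.
$$
Almost surely, $Z_j$ is injective on $V_j$. Writing $T_jS_j=Q_jC$ with $C$ of full row rank, we then have $\Omega_j^\dagger=C^\dagger(Z_jQ_j)^\dagger$, and therefore
\begin{equation}
\label{eq:P}
P_j=Q_j(Z_jQ_j)^\dagger Z_j,\qquad P_j\Pi_j=\Pi_j .
\end{equation}
Thus $P_jx$ is the least-squares fit of $x$ in $V_j$ from the $n$ observations $Z_jx$. As noted in~\cite{kvv},
\begin{equation}
\label{eq:product}
\hT=P_1P_2\cdots P_{d-1}T .
\end{equation}
To check this, let $L_j$ be the matrix with rows $\Psi_1[i_1]\Omega_1^\dagger\cdots\Psi_j[i_j]$. The identity $L_j=A_{j-1}T_jS_j$ holds for $j=1$. If it holds for $j$, then $L_j\Omega_j^\dagger Z_j=A_j$, so $L_{j+1}=(L_j\Omega_j^\dagger\otimes I)\Psi_{j+1}=A_jT_{j+1}S_{j+1}$. The case $j=d$ is Eq.~(\ref{eq:product}).

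\section{Random matrix tools}
\label{sec:tools}

Eq.~(\ref{eq:bach}) guides the analysis, but our proofs rely only on exact Gaussian identities. Let $H\in\R^{n\times q}$ be standard Gaussian, with $n\geqslant q$. Each diagonal entry of $(H^\top H)^{-1}$ is distributed as $1/\chi^2_{n-q+1}$, and~\cite{muirhead}
\begin{equation}
\label{eq:wishart}
\E\big[(H^\top H)^{-1}\big]=\frac{1}{n-q-1}\,I\qquad\mbox{if } n\geqslant q+2 .
\end{equation}

\subsection{Averaging over the observations}

The first effect is a classical computation (see, e.g.,~\cite{tyuc}). We keep the mean and the fluctuation separate.

\begin{proposition}
\label{prop:fit}
Let $Q$ have $q\leqslant m$ orthonormal columns, let $Z$ be standard Gaussian with $n\geqslant m+2$ rows, and set $\Pi=QQ^\top$ and $P=Q(ZQ)^\dagger Z$. Then $\E[P]=\Pi$ and, for any vector or matrix $x$,
\begin{equation}
\label{eq:fit}
\E\|(P-\Pi)x\|^2\leqslant\rho\,\|(I-\Pi)x\|^2,
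\end{equation}
with equality if $q=m$.
\end{proposition}
\begin{proof}
We have $P-\Pi=Q(ZQ)^\dagger Z(I-\Pi)$, and $Z(I-\Pi)$ is centered and independent of $ZQ$. Hence $\E[P]=\Pi$, and the left side of Eq.~(\ref{eq:fit}) is $\E\|(ZQ)^\dagger\|^2\cdot\|(I-\Pi)x\|^2$. By Eq.~(\ref{eq:wishart}), $\E\|(ZQ)^\dagger\|^2=q/(n-q-1)$.
\end{proof}
For $q=m$, we obtain two identities:
$$
\E\|x-Px\|^2=(1+\rho)\|(I-\Pi)x\|^2,\qquad \E\|Px\|^2=\|\Pi x\|^2+\rho\|(I-\Pi)x\|^2 .
$$
The first contains the factor $1+\rho\approx(1-m/n)^{-1}$ of Eq.~(\ref{eq:bach}), which always exceeds one. The second governs what is passed to the next fit. The residual is removed and replaced by noise with $\rho$ times its energy, so $P$ is a contraction in mean square as soon as $\rho\leqslant1$.

\subsection{Averaging over the projections}

We need one bound in each direction on how much the projections miss. The first follows the argument of~\cite[Theorem 10.5]{hmt}. The second is a one-sided, finite-size form of self-induced regularization.

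\begin{proposition}
\label{prop:proj}
Let $B$ be a fixed matrix, let $S$ be standard Gaussian with $m\geqslant k+2$ columns, and let $\Pi$ be the orthogonal projection on the range of $BS$.
\begin{itemize}
\item[(a)] If $R$ is a fixed orthogonal projection of rank at most $k$, then $\E\|(I-\Pi)BR\|^2\leqslant b\,\|B(I-R)\|^2$.
\item[(b)] Let $B={\rm Diag}(\sigma_1,\dots,\sigma_p)^{1/2}$, with $\sigma_{k+1}=\dots=\sigma_p=1$ and $p\geqslant k+m+2$. Then, for $i\leqslant k$,
$$
\E[\Pi_{ii}]\leqslant\frac{\sigma_i}{\sigma_i+\kappa},\qquad\mbox{where }\ \kappa=\frac{p-k-m-1}{m}.
$$
\end{itemize}
\end{proposition}
\begin{proof}
For (a), write $R=UU^\top$, where $U$ has $q\leqslant k$ orthonormal columns. The matrix
$$
BS(U^\top S)^\dagger U^\top=BR+B(I-R)S(U^\top S)^\dagger U^\top
$$
is annihilated by $I-\Pi$. Thus $\|(I-\Pi)BR\|\leqslant\|B(I-R)S(U^\top S)^\dagger\|$. Since $(I-R)S$ and $U^\top S$ are independent, the square of the right side has expectation $\|B(I-R)\|^2\,q/(m-q-1)$.

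For (b), let $s_1^\top,\dots,s_p^\top$ be the rows of $S$. The Sherman--Morrison formula gives $\Pi_{ii}=\sigma_i\xi/(1+\sigma_i\xi)$, with
$$
\xi=s_i^\top\Big(\sum_{l\neq i}\sigma_ls_ls_l^\top\Big)^{-1}s_i\leqslant s_i^\top\Big(\sum_{l>k}s_ls_l^\top\Big)^{-1}s_i .
$$
Eq.~(\ref{eq:wishart}) gives $\E[\xi]\leqslant1/\kappa$, and we conclude by Jensen's inequality.
\end{proof}

\subsection{Chains of fits}

The next inequality does not require the projections to commute. Its right side is a sum of squares, whereas the triangle inequality would lose a factor equal to the length of the chain.

\begin{proposition}
\label{prop:chain}
Let $P_1,\dots,P_N$ be independent random linear maps on a Euclidean space. Assume that each $\Pi_j=\E[P_j]$ is an orthogonal projection and that each pair $(P_j,\Pi_j)$ satisfies Eq.~(\ref{eq:fit}) for all $x$. Set $A_j=P_1\cdots P_j$. Then $\E\|A_jx\|^2\leqslant\gamma^j\|x\|^2$ for any fixed $x$. Moreover, for any fixed $F_1,\dots,F_N$ such that $\Pi_jF_j=0$,
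\begin{equation}
\label{eq:chain}
\E\Big\|\sum_{j=1}^NA_{j-1}(I-P_j)F_j\Big\|^2\leqslant4\gamma^N\sum_{j=1}^N\|F_j\|^2 .
\end{equation}
\end{proposition}
\begin{proof}
We have $\E\|P_jx\|^2\leqslant\|\Pi_jx\|^2+\rho\|(I-\Pi_j)x\|^2\leqslant\gamma\|x\|^2$, and the first claim follows by independence. For the second, set $U_{N+1}=0$ and $U_j=F_j+P_j(U_{j+1}-F_j)$. The sum in Eq.~(\ref{eq:chain}) is $U_1$, and $U_{j+1}$ is independent of $P_j$. Let $f=\sum_j\|F_j\|^2$.

\paragraph{Bias}
The means $\bar U_j=\E[U_j]$ satisfy $\bar U_j=F_j+\Pi_j\bar U_{j+1}$, where the two terms are orthogonal. With $u_j=\|(I-\Pi_j)\bar U_{j+1}\|$, this gives $\|\bar U_j\|^2=\|F_j\|^2+\|\bar U_{j+1}\|^2-u_j^2$. Summing over $j$,
\begin{equation}
\label{eq:budget}
\|\bar U_1\|^2+\sum_{j=1}^Nu_j^2=f .
\end{equation}

\paragraph{Variance}
We have
$$
U_j-\bar U_j=P_j(U_{j+1}-\bar U_{j+1})+(P_j-\Pi_j)(\bar U_{j+1}-F_j).
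$$
Given $P_j$, the first term is centered and the second is fixed. Therefore $v_j=\E\|U_j-\bar U_j\|^2$ satisfies $v_j\leqslant\gamma v_{j+1}+\rho(u_j+\|F_j\|)^2$, and $v_1\leqslant2\gamma^N\big(\sum_ju_j^2+f\big)$. By Eq.~(\ref{eq:budget}), $\E\|U_1\|^2=\|\bar U_1\|^2+v_1\leqslant4\gamma^Nf$.
\end{proof}

\section{Analysis for general tensors}
\label{sec:upper}

Applying Eq.~(\ref{eq:chain}) directly to the residuals $(I-\Pi_j)T$ would count the optimal error once per mode. To count it only once, we first split $T$ along the row spaces of an optimal train.

\begin{proposition}
\label{prop:upper}
Assume \textbf{(A1)} and \textbf{(A2)}. For every tensor $T$,
$$
\E\|T-\hT\|^2\leqslant4\gamma^{d-1}\Big(1+\sqrt{(d-1)b}\Big)^2\varepsilon_k(T)^2\leqslant8\gamma^{d-1}\big(1+(d-1)b\big)\,\varepsilon_k(T)^2 .
$$
\end{proposition}
\begin{proof}
Let $T^\ast$ be a train of rank at most $k$ at distance $\varepsilon=\varepsilon_k(T)$ from $T$. For $j\leqslant d-1$, let $R_j$ act on modes $j+1,\dots,d$ as the orthogonal projection on the row space of $T^\ast_j$, and let $R_d=I$.

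Each row of $T_j^\ast$ is a concatenation of rows of $T^\ast_{j+1}$, so the ranges of $R_1,\dots,R_d$ are increasing. Hence the maps $R_{j+1}-R_j$ are projections on mutually orthogonal subspaces. Since $R_jT^\ast=T^\ast$, we have $\|T-R_jT\|\leqslant\varepsilon$. In particular, the tensors $D_j=(R_{j+1}-R_j)T$ satisfy
$$
\sum_{j=1}^{d-1}D_j=T-R_1T,\qquad\sum_{j=1}^{d-1}\|D_j\|^2\leqslant\varepsilon^2 .
$$
By Eq.~(\ref{eq:product}),
$$
\hT-R_1T=\sum_{j=1}^{d-1}\big(A_jR_{j+1}T-A_{j-1}R_jT\big)=\sum_{j=1}^{d-1}A_jD_j-\sum_{j=1}^{d-1}A_{j-1}(I-P_j)R_jT .
$$
Set $F_j=(I-\Pi_j)R_jT$. As $(I-P_j)\Pi_j=0$, we obtain
\begin{equation}
\label{eq:split}
T-\hT=\sum_{j=1}^{d-1}(I-A_j)D_j+\sum_{j=1}^{d-1}A_{j-1}(I-P_j)F_j .
\end{equation}

\paragraph{Expectation with respect to $Z$}
We condition on $S_1,\dots,S_{d-1}$. By Prop.~\ref{prop:fit}, the assumptions of Prop.~\ref{prop:chain} hold with $N=d-1$. The map $A_j$ acts on the first $j$ modes, so it commutes with $R_j$ and $R_{j+1}$. Therefore $(I-A_j)D_j$ lies in the range of $R_{j+1}-R_j$, and the terms of the first sum in Eq.~(\ref{eq:split}) are orthogonal for every realization of the sketches. The mean squared norm of this sum is thus at most
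$$
\sum_{j=1}^{d-1}2(1+\gamma^j)\|D_j\|^2\leqslant4\gamma^{d-1}\varepsilon^2 .
$$
By Eq.~(\ref{eq:chain}), that of the second sum is at most $4\gamma^{d-1}\sum_j\|F_j\|^2$.

\paragraph{Expectation with respect to $S$}
Prop.~\ref{prop:proj}(a) with $B=T_j$ gives $\E\|F_j\|^2\leqslant b\|T-R_jT\|^2\leqslant b\varepsilon^2$. The triangle inequality in $L^2$, applied to the two sums, ends the proof.
\end{proof}
This has three immediate consequences.
\begin{itemize}
\item With $m=2k+2$ and $n=2m+1$, we get $\E\|T-\hT\|^2\leqslant8d\,\varepsilon_k(T)^2$. For mode sizes at most $p$, the matrices $\Psi_j$ and $\Omega_j$ then contain $O(dpk^2)$ numbers, as do the cores of a train of rank $k$. For comparison, the deterministic algorithm of~\cite{oseledets}, which has full access to $T$ and returns rank $k$, has the factor $d-1$.
\item With $m=dk+1$ and $n=2m+1$, the factor is at most $16$, whatever the order.
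\item The Tucker and tree versions of the method~\cite{br,bv} also return a product $P_1\cdots P_NT$, with one factor for each of $N$ unfoldings. For any such product with independent Gaussian sketches and $n\geqslant2m+1$, we can use
\begin{equation}
\label{eq:tele}
T-P_1\cdots P_NT=\sum_{j=1}^NA_{j-1}(I-P_j)(I-\Pi_j)T .
\end{equation}
Prop.~\ref{prop:proj}(a) gives $\E\|(I-\Pi_j)T\|^2\leqslant(1+b)\tau_j^2$, where $\tau_j$ is the best rank-$k$ error of the $j$-th unfolding. By Eq.~(\ref{eq:chain}), the mean squared error is at most $4(1+b)\sum_j\tau_j^2$, with no exponential factor.
\end{itemize}

\section{Diagonal tensors and the sharp threshold}
\label{sec:lower}

We now consider, for $p>m$ and $\sigma_1,\dots,\sigma_p>0$, the tensor
\begin{equation}
\label{eq:diag}
T=\sum_{i=1}^p\sigma_i^{1/2}\,e_i^{\otimes d}.
\end{equation}
Let $\Sigma={\rm Diag}(\sigma)$, let $Z\in\R^{n\times p}$ and $S\in\R^{p\times m}$ be independent standard Gaussian matrices, and set
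$$
M=\Sigma^{1/2}S\,(Z\Sigma^{1/2}S)^\dagger Z .
$$
Up to conjugation by $\Sigma^{1/2}$, this is the matrix that maps the target to the noiseless estimator in~\cite{bach}. Let $\Pi$ be the orthogonal projection on the range of $\Sigma^{1/2}S$, let $h_i=\E[\Pi_{ii}]$, and define $K\in\R^{p\times p}$ by $K_{il}=\E[M_{il}^2]$.

\begin{proposition}
\label{prop:diag}
Assume \textbf{(A1)} and \textbf{(A2)}. For the tensor in Eq.~(\ref{eq:diag}), we have $\E[\hT(i,\dots,i)]=\sigma_i^{1/2}h_i^{d-1}$ and
\begin{equation}
\label{eq:exact}
\E\|T-\hT\|^2=\sum_{i=1}^p\sigma_i\big(1-2h_i^{d-1}\big)+1^\top K^{d-1}\sigma .
\end{equation}
The $l$-th column of $K$ sums to $h_l+\rho(1-h_l)$. In particular, if all $\sigma_i$ are equal,
\begin{equation}
\label{eq:iso}
\frac{\E\|T-\hT\|^2}{\|T\|^2}=1-2\Big(\frac mp\Big)^{d-1}+\Big[\frac mp+\rho\Big(1-\frac mp\Big)\Big]^{d-1}.
\end{equation}
\end{proposition}
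\begin{proof}
Only the columns of $Z_j$ and the rows of $S_j$ with an index of the form $(i,\dots,i)$ enter the sketches. They form independent standard Gaussian matrices $\bar Z_j\in\R^{n\times p}$ and $\bar S_j\in\R^{p\times m}$. We have
$$
\Omega_j=\bar Z_j\Sigma^{1/2}\bar S_j,\qquad\Psi_j[i]=\sigma_i^{1/2}(\bar Z_{j-1}e_i)(e_i^\top\bar S_j),
$$
with the convention $\bar Z_0e_i=e_i^\top\bar S_d=1$. Eq.~(\ref{eq:stta}) becomes
\begin{equation}
\label{eq:path}
\hT(i_1,\dots,i_d)=(M_1)_{i_1i_2}(M_2)_{i_2i_3}\cdots(M_{d-1})_{i_{d-1}i_d}\ \sigma_{i_d}^{1/2},
\end{equation}
where $M_1,\dots,M_{d-1}$ are independent copies of $M$.

By Prop.~\ref{prop:fit}, $\E[M_{ii}]=h_i$, which gives the mean of the diagonal entries and $\E\langle T,\hT\rangle=\sum_i\sigma_ih_i^{d-1}$. Squaring Eq.~(\ref{eq:path}) and summing gives $\E\|\hT\|^2=1^\top K^{d-1}\sigma$, hence Eq.~(\ref{eq:exact}). The $l$-th column of $K$ sums to $\E\|Me_l\|^2$, which is $h_l+\rho(1-h_l)$ by the equality case of Prop.~\ref{prop:fit}. For equal weights, $h_l=m/p$ by symmetry.
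\end{proof}
Two choices of $\sigma$ now show that both factors in Prop.~\ref{prop:upper} are needed.

\begin{proposition}
\label{prop:main}
Assume \textbf{(A1)} and \textbf{(A2)}. If $n\leqslant2m$, then $\rho>1$ and
$$
1+\rho^{d-1}\ \leqslant\ C_d\ \leqslant\ 8\rho^{d-1}\Big(1+\frac{(d-1)k}{m-k-1}\Big).
$$
If $n\geqslant2m+1$, then
$$
\frac15\Big(1+\frac{(d-1)k}{m}\Big)\ \leqslant\ C_d\ \leqslant\ 8\Big(1+\frac{(d-1)k}{m-k-1}\Big),
$$
and the two sides are within a factor $80$ when $m\geqslant2k+2$. In both cases,
$$
\lim_{d\to\infty}C_d^{1/d}=\max\Big\{1,\frac{m}{n-m-1}\Big\}.
$$
\end{proposition}
\begin{proof}
The upper bounds are those of Prop.~\ref{prop:upper}.

\paragraph{Amplified noise}
We take equal weights, use $\varepsilon_k(T)\leqslant\|T\|$, and let $p\to\infty$ in Eq.~(\ref{eq:iso}). This gives $C_d\geqslant1+\rho^{d-1}$ in both regimes.

\paragraph{Accumulated regularization}
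We take $\sigma_i=1$ for $i>k$ and $\sigma_i=(d-1)\kappa$ for $i\leqslant k$, with $\kappa$ as in Prop.~\ref{prop:proj}(b). For $i\leqslant k$, we then have $h_i^{d-1}\leqslant(1-1/d)^{d-1}\leqslant1/2$. Jensen's inequality on the first $k$ diagonal entries gives
$$
\E\|T-\hT\|^2\geqslant\sum_{i=1}^k\sigma_i\big(1-h_i^{d-1}\big)^2\geqslant\frac{(d-1)k}{4}\cdot\frac{p-k-m-1}{m}.
$$
The first $k$ terms of Eq.~(\ref{eq:diag}) form a train of rank $k$, so $\varepsilon_k(T)^2\leqslant p-k$. Letting $p\to\infty$, we get $C_d\geqslant x/4$, with $x=(d-1)k/m$. Finally, $\max\{1,x/4\}\geqslant(1+x)/5$.
\end{proof}
We add a few comments.
\begin{itemize}
\item If $n\in\{m,m+1\}$, then $\E[1/\chi^2_{n-m+1}]=\infty$. All column sums of $K$ are then infinite, and so is $C_d$. By symmetry, as long as $\min\{m,n\}\geqslant k+2$, polynomial growth in $d$ therefore fails exactly when $n/2\leqslant m\leqslant2n$. For a single fit, the error diverges only at the interpolation peak. For a long chain, it diverges on this whole band.
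\item The blow-up is not restricted to incompressible tensors. Since $p>m$, we have $h_l<1$ for all $l$. If $\rho>1$, all column sums of $K$ are at least $\alpha=1+(\rho-1)\min_l(1-h_l)>1$, and Eq.~(\ref{eq:exact}) is at least $(\alpha^{d-1}-1)\|T\|^2$. This holds for every fixed $\sigma$, however fast it decays. Appendix~\ref{app:typical} shows that the blow-up is not only due to rare events.
\item The additive oversampling $n=m+c$, which is customary for matrices, gives the base $m/(c-1)$ when $2\leqslant c\leqslant m$. If $n\geqslant2k+5$, this can be repaired after the pass over the data. Deleting columns of $S_j$ only deletes columns of $\Psi_j$ and $\Omega_j$, so we can reduce $m$ until $n\geqslant2m+1$.
\item The term $dk/m$ does not vanish when $n$ grows. Each mode shrinks a component of energy $\sigma_i$ as a ridge penalty $\kappa$ would, so components of energy up to about $d\kappa$ are lost.
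\end{itemize}

\section{Train-structured sketches}
\label{sec:nested}

Dense Gaussian sketches cannot be applied efficiently to a tensor given in factored form. For this reason,~\cite{aldaas,kvv} use sketches that are trains with Gaussian cores. We replace \textbf{(A2)} by:
\begin{itemize}
\item[\textbf{(A3)}] $Z_j=G_j(Z_{j-1}\otimes I_{p_j})$, where $G_1,\dots,G_{d-1}$ have $n$ rows and independent $\mathcal N(0,1/n)$ entries. The matrices $S_j$ are independent of these. They are either as in \textbf{(A2)}, or their transposes follow the same recursion with $m$ rows, starting from the last mode.
\end{itemize}
The column of $Z_j$ with index $(i_1,\dots,i_j)$ is thus a product $G_j[i_j]\cdots G_1[i_1]$ of blocks of the cores.

These sketches are almost surely injective on any fixed subspace whose dimension is at most the sketch size. Indeed, a Gaussian row $g^\top$ satisfies $(g^\top\otimes I)x\neq0$ almost surely for fixed $x\neq0$. Each row of $G_1$ thus reduces the dimension of the kernel of $G_1\otimes I$ in the subspace until it is zero, and we repeat the argument on the image with $G_2,G_3,\dots$ Hence Eq.~(\ref{eq:P}) still holds. The maps $P_j$ are now dependent, and the polynomial regime disappears.

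\begin{proposition}
\label{prop:nested}
Assume \textbf{(A1)}, \textbf{(A3)}, and $d\geqslant3$. Then
$$
C_d\geqslant\frac{k}{n-m-1}\Big(\frac{n}{n-k-1}\Big)^{d-2}.
$$
\end{proposition}
\begin{proof}
We take all mode sizes equal to $p>m$. We define the orthonormal vectors $u_a=e_a\otimes e_1^{\otimes(d-2)}$ for $a\leqslant k$ and $u_a=e_p^{\otimes(d-2)}\otimes e_a$ for $k<a\leqslant p$. For $t>0$, let
$$
T=t\sum_{a\leqslant k}u_a\otimes e_a+\sum_{a>k}u_a\otimes e_a .
$$
The first sum is a train of rank $k$, so $\varepsilon_k(T)^2\leqslant p-k$.

\paragraph{Reduction to one fit}
For $j\leqslant d-2$, the unfolding $T_j$ has rank $k+1\leqslant m$. Almost surely, $V_j$ is then its whole column space, and $P_j$ fixes every $u_a$. Hence $\hT=P_{d-1}T$.

In the basis $(u_a)$, the last unfolding is $W={\rm Diag}(tI_k,I_{p-k})$ and the left sketch is $[X,\,cY]$, where
$$
X=G_{d-1}[1]\cdots G_2[1]\,\big(G_1[1],\dots,G_1[k]\big),\qquad c=\big\|G_{d-2}[p]\cdots G_1[p]\big\|,
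$$
and $Y\in\R^{n\times(p-k)}$ has independent $\mathcal N(0,1/n)$ entries. The two groups of vectors use different blocks of the cores, so $X$, $c$ and $Y$ are independent, and $\E[c^2]=1$. If $M_t$ is the matrix of $P_{d-1}$ on the span of the $u_a$, then $\|T-\hT\|=\|(I-M_t)W\|$. This is at least the norm of the upper right $k\times(p-k)$ block of $M_t$.

\paragraph{Limit $t\to\infty$}
The matrix $S_{d-1}\in\R^{p\times m}$ is Gaussian. After an invertible change of columns, it has the form $\big(\begin{smallmatrix}I_k&0\\S'&S''\end{smallmatrix}\big)$, with $S''$ of rank $m-k$. Then $V_{d-1}$ is the range of $\big(\begin{smallmatrix}I_k&0\\S'/t&S''\end{smallmatrix}\big)$. Thus $M_t$ converges almost surely to the least-squares fit on $\R^k\oplus{\rm range}(S'')$.

Conditionally on $S_{d-1}$, a rotation of $\R^{p-k}$ preserves both the law of $Y$ and the norm of the block. We may therefore assume that ${\rm range}(S'')$ is spanned by the first $m-k$ coordinates. Let $J$ be the projection on the orthogonal complement of the first $m-k$ columns of $Y$, which has rank $n-m+k$. Each of the other $p-m$ columns $y$ of $Y$ contributes to the limiting block the column
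$$
\beta=c\,(X^\top JX)^{-1}X^\top Jy .
$$
Given $(X,c,J)$, it is a centered Gaussian vector with covariance $\frac{c^2}{n}(X^\top JX)^{-1}$.

\paragraph{Expectation with respect to the cores}
Write $X=G_{d-1}[1]X'$. By Eq.~(\ref{eq:wishart}),
$$
\E\big[(X^\top JX)^{-1}\,\big|\,X',J\big]=\frac{n}{n-m-1}(X'^\top X')^{-1}.
$$
In the same way, each of the $d-2$ Gaussian factors of $X'$ contributes $n/(n-k-1)$. Therefore
$$
\E\|\beta\|^2=\frac{k}{n-m-1}\Big(\frac{n}{n-k-1}\Big)^{d-2}.
$$
Fatou's lemma gives $C_d\geqslant\frac{p-m}{p-k}\,\E\|\beta\|^2$, and we let $p\to\infty$.
\end{proof}
The inflation factor of Eq.~(\ref{eq:bach}), with $k+1$ in place of $m$, is now paid in full at every mode. The cause is the ill-conditioning of long products of Gaussian matrices~\cite{newman}. In line with this, the embedding guarantees for train sketches in~\cite{camano,cazeaux} use ranks that grow with $d$. Such a growth also suffices here.

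\begin{proposition}
\label{prop:nestedup}
Let the left sketches be as in \textbf{(A3)}, and let the right sketches be fixed. Let $\delta\in(0,1)$ and $n\geqslant d^2\big(\sqrt m+\sqrt{2\log(d/\delta)}\big)^2$. For every $T$, there is an event $\mathcal E$ of probability at least $1-\delta$ such that
$$
\E\big[\|T-\hT\|^2\,1_{\mathcal E}\big]\leqslant4e^2(d-1)\sum_{j=1}^{d-1}\|(I-\Pi_j)T\|^2 .
$$
\end{proposition}
\begin{proof}
Let $O_j$ be an orthonormal basis of $(Z_{j-1}\otimes I)V_j$, and let $H_j=G_jO_j$. Given $G_1,\dots,G_{j-1}$, the matrix $\sqrt n\,H_j$ is standard Gaussian, with $n$ rows and at most $m$ columns. Its smallest singular value is below $\sqrt n-\sqrt m-s$ with probability at most $e^{-s^2/2}$~\cite[Theorem II.13]{ds}. Hence the event $\mathcal E$ that $\|H_j^\dagger\|_{\rm op}\leqslant(1-1/d)^{-1}$ for all $j$ has probability at least $1-\delta$.

Eq.~(\ref{eq:P}) gives $Z_{j-1}P_j=O_jH_j^\dagger Z_j$. Starting from $Z_0=1$ and iterating, we get on $\mathcal E$, for all tensors $x$ and all $j\leqslant d-1$,
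$$
\|A_jx\|\leqslant(1-1/d)^{-j}\|Z_jx\|\leqslant e\,\|Z_jx\|.
$$
With $F_j=(I-\Pi_j)T$, Eq.~(\ref{eq:tele}) then gives $\|T-\hT\|\leqslant e\sum_j\big(\|Z_{j-1}F_j\|+\|Z_jF_j\|\big)$ on $\mathcal E$. Since $\E\|Z_jx\|^2=\|x\|^2$ for fixed $x$, the result follows from the Cauchy--Schwarz inequality.
\end{proof}
The sum on the right contains only one-sided errors. These are bounded by Prop.~\ref{prop:proj}(a) for dense right sketches, and are studied in~\cite{cazeaux} for structured ones.

\section{Conclusion}

We have determined when the error of the streaming tensor-train approximation grows exponentially with the order, by following along the chain the two effects behind double descent with random projections. With independent Gaussian sketches, exponential growth is avoided exactly when one sketch size exceeds twice the other. With Gaussian train sketches of fixed sizes, it is never avoided.

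One gap remains for train sketches whose size grows with $d$. For fixed $k$ and $m$, Prop.~\ref{prop:nested} shows that a polynomial bound on $C_d$ needs $n$ of order at least $d/\log d$, while Prop.~\ref{prop:nestedup} gives a polynomial bound on an event of high probability for $n$ of order $d^2\log d$. We do not know the right exponent. It would also be interesting to replace the pseudo-inverses by ridge inverses, which may remove the blow-up inside the band.

\appendix
\section{Typical size of the error}
\label{app:typical}

We check that, in both lower bounds, the limiting variables are exponentially large with probability tending to one as $d\to\infty$.

\paragraph{Independent sketches, with $n\leqslant2m-1$}
Take $\sigma_i=1$ in Eq.~(\ref{eq:diag}), and write $z_{ji}=\bar Z_je_i$ and $s_{ji}=\bar S_j^\top e_i$. By Eq.~(\ref{eq:path}),
$$
\frac{\|\hT\|^2}{\|T\|^2}=\frac1{p^d}\sum_{i_1,\dots,i_d}\ \prod_{j=1}^{d-1}\Big(s_{j,i_j}^\top(\Omega_j/\sqrt p)^\dagger z_{j,i_{j+1}}\Big)^2 .
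$$
This is a polynomial, not depending on $p$, in the matrices $(\Omega_j/\sqrt p)^\dagger$ and the averages $\frac1p\sum_i(z_{j-1,i}z_{j-1,i}^\top)\otimes(s_{ji}s_{ji}^\top)$. As $p\to\infty$ with $d$ fixed, the averages tend to identity matrices, and the matrices $\Omega_j/\sqrt p$ tend in law to independent standard Gaussian matrices $H_j\in\R^{n\times m}$. The ratio thus tends in law to $\prod_{j=1}^{d-1}\|H_j^\dagger\|^2$.

Each factor is a sum of $m$ variables distributed as $1/\chi^2_{n-m+1}$. The arithmetic-geometric mean inequality and Jensen's inequality give
$$
\E\log\|H_j^\dagger\|^2\geqslant\log m-\E\log\chi^2_{n-m+1}>\log\frac{m}{n-m+1}\geqslant0 .
$$
By the law of large numbers, the product grows exponentially in $d$.

\paragraph{Train sketches, with $k\geqslant2$}
In the proof of Prop.~\ref{prop:nested}, the conditional covariance of $\beta$ dominates $\frac{c^2}{n}(X^\top X)^{-1}$. Its largest eigenvalue is therefore at least $\frac{c^2}{n}\det(X^\top X)^{-1/k}$, and $\|\beta\|^2$ is at least this quantity times a $\chi^2_1$ variable.

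The variable $c^2$ is distributed as a product of $d-2$ independent copies of $\chi^2_n/n$. By the Bartlett decomposition~\cite{muirhead}, $\det(X^\top X)$ is distributed as a product of $d-1$ independent copies of $\prod_{a=0}^{k-1}(\chi^2_{n-a}/n)$. Thus, in probability, $\frac1d\log\|\beta\|^2$ is asymptotically at least
$$
\frac1k\sum_{a=0}^{k-1}\big(\E\log\chi^2_n-\E\log\chi^2_{n-a}\big)>0 .
$$

\end{document}
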